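# Efficiency of Likelihood-based Dimension Folding in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For normal classes and a tensor of fixed size, Wang, Zhang & Li (2022) showed that their dimension folding estimators FLAD and FELAD are efficient, and that FELAD is at least as accurate under an envelope model. We study the estimated folding subspace when the number $p$ of entries and the sample size $n$ satisfy $p/n\to\gamma\in[0,\infty]$. We assume that the reduced dimensions are fixed, the side lengths are $o(n)$, and the first two class moments identify the subspace. The immaterial part is normal, with an unstructured covariance whose eigenvalues are bounded above and below. The class densities of the reduced predictor are regular and sub-Gaussian, but otherwise unknown.

FLAD keeps its classical asymptotic covariance for every $\gamma$. For $\gamma<1$, FELAD acquires an extra term proportional to $\gamma/(1-\gamma)$, and it is worse than FLAD when $\gamma$ is near one. Under the envelope model we find the exact minimax constant for every $\gamma$, over neighborhoods that leave the orientation of most noise coordinates unknown. A one-step estimator approaches this constant as its tuning parameter grows.

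**Key Words:** Adaptive estimation, Dimension folding, Envelope, Minimax risk, Tensor.

## 1 Introduction

Tensor predictors, such as image scans, often have more entries than there are subjects, even when each side of the array is short. A $30\times30\times30$ scan already has 27,000 entries. For a class label $Y$ and a predictor $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$, dimension folding (Li, Kim & Altman 2010) seeks the smallest subspaces $\mathcal S_m\subseteq\mathbb R^{p_m}$ such that
$$Y\perp\!\!\!\perp \mathbf X\mid (P_{\mathcal S_M}\otimes\cdots\otimes P_{\mathcal S_1})\,\mathrm{vec}(\mathbf X).\tag{1}$$
If $\dim\mathcal S_m=d_m$, the target has only $s=\sum_m d_m(p_m-d_m)$ parameters, whereas $\mathbf X$ has $p=\prod_m p_m$ entries.

Wang, Zhang & Li (2022), hereafter WZL, proposed two maximum likelihood estimators. FLAD builds on Cook & Forzani (2009), and FELAD adds an envelope covariance (Cook, Li & Chiaromonte 2010). Their main result, Proposition 8 with the comparison that follows it, gives asymptotic normality and efficiency, and ranks FELAD above FLAD. It assumes normal classes and fixed $p$. Both models have of order $p^2$ nuisance parameters, so the result does not extend automatically to large tensors.

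Later likelihood theory for tensor reduction and classification relies on separable covariances (Wang, Wang & Zhang 2024, Li, Mai & Zhang 2025, Kapla & Bura 2025). For vector regression, Kwon & Zou (2023) and Jacobson & Kwon (2025) computed limiting prediction risks of particular envelope estimators when $p/n$ converges. These papers do not give an efficiency bound for a folding subspace under a large unstructured covariance.

In this article we extend the efficiency theory of WZL, for the folding subspace, to $s=o(n)$ and any limit $\gamma$ of $p/n$. We also allow the reduced predictor to be non-normal. Under the assumptions of Section 2, we obtain three results.

1. We find the asymptotic covariances of FLAD and, for $\gamma<1$, of FELAD. Their ranking can reverse for any $\gamma\in(0,1)$.
2. We find the exact minimax constant under the envelope model, including $\gamma\ge1$. FELAD is undefined once $p\ge n$.
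3. We construct an estimator that approaches this constant without knowing the class densities or the covariance.

Several ingredients have precedents. A non-normal signal in normal noise is the setting of Blanchard et al. (2006). One-step estimation with a learned score follows Bickel (1982) and Chen & Bickel (2006), and we fit the score as in Hyvärinen (2005). Our spectral weights combine the matrix shrinkage of Efron & Morris (1972) with the blocking of Efromovich & Pinsker (1984). The kernel in (7) is a form of the eigenvector overlap formula of Ledoit & Péché (2011). The closest published lower bound that we know is the minimaxity of ridge regression over spheres (Dicker 2016). Our lower bound must handle an unknown anisotropic design covariance and a growing number of responses.

### 1.1 Notation and organization

We write $x=\mathrm{vec}(\mathbf X)$ and $d=\prod_m d_m$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Loewner order is $\preceq$, and $[S,T]=ST-TS$. Kronecker products run from mode $M$ to mode 1. The marginal and class covariances of $x$ are $\Sigma_X$ and $\Sigma_k$. Their sample versions, from $n$ independent observations with $n_k$ in class $k$, are $S_X$ and $S_k$.

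Section 2 gives the models, Section 3 the estimators, and Section 4 the results. Section 5 is a short discussion. All proofs are in the Supplementary Materials that follow it.

## 2 Dimension folding models

### 2.1 Folding and envelope models

Let $(\Gamma_m,\Gamma_{0m})$ be a $p_m\times p_m$ orthogonal matrix, where $\Gamma_m$ has $d_m$ columns. Sort the columns of $\bigotimes_m(\Gamma_m,\Gamma_{0m})$ by the number of factors taken from the $\Gamma_{0m}$:

- no such factor gives the $d$ *core* columns $\Gamma=\bigotimes_m\Gamma_m$;
- exactly one gives the $q=\sum_m(p_m-d_m)d/d_m$ *adjacent* columns $E_1$;
- two or more give the $r=p-d-q$ *remote* columns $E_2$.

With $\Gamma_0=(E_1,E_2)$ and $\mu=\mathrm Ex$, the *folding model* is
$$\Gamma^T(x-\mu)=Z,\qquad \Gamma_0^T(x-\mu)=HZ+W,\qquad W\sim N(0,\Delta),\quad W\perp\!\!\!\perp(Y,Z).\tag{2}$$
The *envelope model* is (2) with $H=0$. When $Z$ is normal in each class, these are the FLAD and FELAD models of WZL.

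Let class $k\in\{1,\dots,K\}$ have probability $\pi_k>0$. In that class, let $Z$ have density $g_k$, mean $\alpha_k$ and covariance $\Omega_k$. Put $\Omega=\mathrm{cov}(Z)$, $\psi(k,z)=-\nabla\log g_k(z)$ and $\psi_N(k,z)=\Omega_k^{-1}(z-\alpha_k)$. Define
$$\Psi_*=\mathrm E\,\psi\psi^T,\qquad \Psi_N=\mathrm E\,\psi_N\psi_N^T=\sum_k\pi_k\Omega_k^{-1},\qquad G=\Psi_N-\Omega^{-1}.$$
Partition $W=(W_1,W_2)$ and $\Delta$ into adjacent and remote blocks, and put $D=\Delta_{11}-\Delta_{12}\Delta_{22}^{-1}\Delta_{21}$.

We consider sequences of distributions $\mathbb P_n$ satisfying (2) and the following assumptions.

**(A1)** $M$, the $d_m$ and the law of $(Y,Z)$ are fixed. Each $g_k$ is positive, continuously differentiable and sub-Gaussian, and $\mathrm E\{\|\psi\|^2(1+\|Z\|^2)\}<\infty$.

**(A2)** For a constant $\kappa$, the eigenvalues of $\Delta$ lie in $[1/\kappa,\kappa]$, and $\|H\|\le\kappa$.

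**(A3)** Each mode-$m$ partial trace $G_m$ of $G$ is positive definite. Here $G_m$ is defined by $\mathrm{tr}(G_mB)=\mathrm{tr}\{G(I\otimes\cdots\otimes B\otimes\cdots\otimes I)\}$ for all $B$.

**(A4)** $1\le s=o(n)$ and $p/n\to\gamma\in[0,\infty]$. If $0<\gamma<\infty$, the spectral distribution of $\Delta_{22}$ converges weakly to some $\nu$.

The matrix $G$ is the second moment of $\psi_N-\Omega^{-1}Z$. This vector is minus the gradient of the log ratio of the $N(\alpha_Y,\Omega_Y)$ and $N(0,\Omega)$ densities. For normal classes, a null vector of $G_m$ is therefore a redundant mode-$m$ direction. In that case (A3) holds whenever $\mathrm{span}(\Gamma)$ is the central dimension folding subspace.

Integration by parts gives $\mathrm E(\psi\mid Y)=0$ and $\mathrm E(\psi Z^T\mid Y)=I$. Hence $\psi_N$ is the classwise projection of $\psi$ onto affine functions. It follows that $\Psi_*\succeq\Psi_N$, with equality exactly when every class is normal.

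### 2.2 Local coordinates and information

A Kronecker subspace near $\mathrm{span}(\Gamma)$ has a unique basis of the form
$$\Gamma(A)=\bigotimes_m(\Gamma_m+\Gamma_{0m}a_m)=\Gamma+E_1A+E_2A_2 .$$
Here $A$ is a linear, injective function of $(a_1,\dots,a_M)$, and $\|A_2\|_F=O(\|A\|_F^2)$. The matrices $A$ form an $s$-dimensional space $\mathcal A\subseteq\mathbb R^{q\times d}$. We give it the Frobenius inner product and write $\Pi_{\mathcal A}$ for the projection onto it. The loss of an estimate with coordinate $\hat A$ is
$$L=\tfrac12\|P_{\hat\Gamma}-P_\Gamma\|_F^2=\|\hat A\|_F^2\{1+O(\|\hat A\|_F^2)\}.$$

Define self-adjoint operators on $\mathcal A$ by
$$\langle A,\mathcal I_FA\rangle=\mathrm{tr}(A^T\Delta_{11}AG),\tag{3}$$
$$\langle A,\mathcal I(\Theta,\Psi)A\rangle=\mathrm{tr}(A^T\Delta_{11}A\Psi)+\mathrm{tr}(A^T\Theta A\Omega)-2\,\mathrm{tr}(A^TA).\tag{4}$$
Since $\mathrm{tr}(A^TAG)=\sum_m\mathrm{tr}(a_m^Ta_mG_m)$, the eigenvalues of $\mathcal I_F$ are bounded away from zero. Moreover,
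$$\langle A,\{\mathcal I(\Delta_{11}^{-1},\Psi_N)-\mathcal I_F\}A\rangle=\|\Delta_{11}^{-1/2}A\Omega^{1/2}-\Delta_{11}^{1/2}A\Omega^{-1/2}\|_F^2\ge0.\tag{5}$$

### 2.3 The attainable precision

In fixed dimensions, the envelope information is $\mathcal I_E=\mathcal I(D^{-1},\Psi_N)$. The precision $D^{-1}$ presumes that the regression of $W_1$ on $W_2$ can be learned. We now define its replacement.

Let $0<\gamma<\infty$. For $z$ in the upper half-plane $\mathbb C^+$, the equation
$$z=-\frac1{\mathfrak m}+\gamma\int\frac{t}{1+t\mathfrak m}\,d\nu(t)\tag{6}$$
has a unique solution $\mathfrak m(z)\in\mathbb C^+$. It is the Stieltjes transform of the limiting spectral distribution $F$ of the $n\times n$ matrix $(W_{2i}^TW_{2j}/n)_{i,j}$ (Silverstein & Bai 1995). The function $\mathfrak m$ extends continuously to $(0,\infty)$. There $F$ has density $\mathrm{Im}\,\mathfrak m/\pi$, and its remaining mass is $(1-\gamma)_+$ at zero (Silverstein & Choi 1995).

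On $\mathcal B=\{\lambda>0:\mathrm{Im}\,\mathfrak m(\lambda)>0\}$, put
$$\Delta(\lambda)=D+\Delta_{12}\Delta_{22}^{-1}\,|I+\mathfrak m(\lambda)\Delta_{22}|^{-2}\,\Delta_{21},\tag{7}$$
where the modulus acts on eigenvalues. Define
$$\Theta_\gamma=(1-\gamma)_+D^{-1}+\int_{\mathcal B}\Delta(\lambda)^{-1}dF(\lambda),\qquad \Theta_0=D^{-1},\qquad\Theta_\infty=\Delta_{11}^{-1}.\tag{8}$$
The efficient information will be
$$\mathcal I_*=\mathcal I(\Theta_\gamma,\Psi_*).$$

## 3 Estimation

### 3.1 FLAD and FELAD

FLAD and FELAD are global maximizers, over Kronecker products $\Gamma'$ of $p_m\times d_m$ semi-orthogonal matrices, of
$$\hat\ell_F=\tfrac12\log|\Gamma'^TS_X\Gamma'|-\tfrac12\sum_k\tfrac{n_k}n\log|\Gamma'^TS_k\Gamma'|,$$
$$\hat\ell_E=-\tfrac12\log|\Gamma'^TS_X^{-1}\Gamma'|-\tfrac12\sum_k\tfrac{n_k}n\log|\Gamma'^TS_k\Gamma'|,$$
respectively.

### 3.2 An adaptive one-step estimator

Fix an integer $J\ge1$. Let $\chi$ be a smooth nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\chi_b(\lambda)=\chi(J\lambda-b+1)$ for $1\le b\le J^2$, with $\chi_0=1$ and $\chi_{J^2+1}=0$. The functions $f_b=\chi_b-\chi_{b+1}$, $0\le b\le J^2$, form a partition of unity. Let the vector $\phi(z)$ list $1,z_1,\dots,z_d$ and the products of $e^{-\|z\|^2/2}$ with all monomials of degree at most $J$.

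1. Compute the FLAD estimate $\tilde\Gamma$. In its core, adjacent and remote coordinates, form the centered data matrices $\tilde{\mathbf Z},\tilde{\mathbf W}_1,\tilde{\mathbf W}_2$, each with $n$ rows. Let $\tilde\Omega$ and $\tilde\Delta_{11}$ be the sample covariances of the first two, and put $\tilde{\mathcal G}=\tilde{\mathbf W}_2\tilde{\mathbf W}_2^T/n$.

2. Compute
$$\tilde\tau_b=\tfrac1n\mathrm{tr}f_b(\tilde{\mathcal G}),\qquad \tilde T_b=\tfrac1n\tilde{\mathbf W}_1^Tf_b(\tilde{\mathcal G})\tilde{\mathbf W}_1,\qquad \tilde Q_b=\tilde\tau_b(\tilde T_b+J^{-3}I)^{-1},$$
$$\tilde\xi=\sum_bf_b(\tilde{\mathcal G})\tilde{\mathbf W}_1\tilde Q_b,\qquad\tilde\Theta=\sum_b\tilde\tau_b\tilde Q_b,\qquad\tilde\Lambda=\sum_b\tilde Q_b\tilde T_b .$$

3. Estimate the class scores by
$$\tilde\psi(k,z)=\Big\{\sum_{Y_i=k}\nabla\phi^T(\tilde Z_i)\Big\}\Big\{\sum_{Y_i=k}\phi(\tilde Z_i)\phi(\tilde Z_i)^T\Big\}^{-1}\phi(z).$$
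Let $\tilde{\boldsymbol\psi}$ have rows $\tilde\psi(Y_i,\tilde Z_i)^T$, and put $\tilde\Psi=\tilde{\boldsymbol\psi}^T\tilde{\boldsymbol\psi}/n$.

4. Solve for $A\in\mathcal A$ the linear equation
$$\Pi_{\mathcal A}\{\tilde\Delta_{11}A\tilde\Psi+\tilde\Theta A\tilde\Omega-(I+\tilde\Lambda)A\}=\Pi_{\mathcal A}(\tilde\xi^T\tilde{\mathbf Z}-\tilde{\mathbf W}_1^T\tilde{\boldsymbol\psi})/n,\tag{9}$$
and return $\hat{\mathcal S}_J=\mathrm{span}\,\tilde\Gamma(A)$. If a required inverse does not exist, return the FLAD estimate.

The span of the entries of $\phi$ is rotation invariant. Hence $\hat{\mathcal S}_J$ does not depend on the orthonormal bases chosen in Step 1.

## 4 Asymptotic Efficiency

Because $s$ may diverge, we first specify the meaning of asymptotic normality.

**Definition 1.** *An estimator is $\mathrm{AN}(V_n)$ if, on a suitable probability space and with probability tending to one, its coordinate satisfies $\sqrt n\hat A=\zeta_n+R_n$, where:*

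1. *given a random operator $\hat V_n$, the vector $\zeta_n$ is $N(0,\hat V_n)$, and $\|\hat V_n-V_n\|=o_P(1)$;*
2. *$\|R_n\|_F=o_P(\sqrt s)$, and $\|R_n\|_F=o_P(1)$ if $s^2=o(n)$.*

Suppose that the eigenvalues of $V_n$ are bounded above and below. If $s^2=o(n)$, the definition implies that every standardized deterministic linear functional of $\hat A$ tends to $N(0,1)$. If $s\to\infty$, it implies that $nL/\mathrm{tr}V_n\to1$ in probability. In all cases, Jensen's inequality gives, for fixed $t$,
$$\mathrm E\min(nL,ts)\le\mathrm{tr}V_n+o(s).\tag{10}$$

**Proposition 1.** *Assume (A1)–(A4).*

*(a) Under the folding model, FLAD is $\mathrm{AN}(\mathcal I_F^{-1})$ for every $\gamma\in[0,\infty]$.*

*(b) Under the envelope model with $\gamma<1$, FELAD is $\mathrm{AN}(V_E)$, where*
$$V_E=\mathcal I_E^{-1}+\frac\gamma{1-\gamma}\,\mathcal I_E^{-1}\mathcal D\,\mathcal I_E^{-1},\qquad\langle A,\mathcal DA\rangle=\mathrm{tr}(A^TD^{-1}A\Omega).$$

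For fixed $p$ and normal classes, this is the subspace form of Proposition 8 of WZL.

**Proposition 2.** *Assume (A1)–(A4) and the envelope model. For each sufficiently large fixed $J$, the estimator $\hat{\mathcal S}_J$ is $\mathrm{AN}(V_{n,J})$ with*
$$\|V_{n,J}-\mathcal I_*^{-1}\|\le\epsilon_J .$$
*The numbers $\epsilon_J$ tend to zero as $J\to\infty$, and depend only on $\gamma,\nu,\kappa$ and the fixed quantities in (A1).*

To state the lower bound, let $\mathcal N_\varepsilon$ be the following set of envelope models. They have the same $\mu$ and the same law of $(Y,Z)$ as $\mathbb P_n$. Their mode bases are within $\varepsilon$ of $(\Gamma_m,\Gamma_{0m})$ in operator norm. Their covariance $\Delta'$ has eigenvalues in $[1/(2\kappa),2\kappa]$ and satisfies, for integers $0\le j\le1/\varepsilon$,
$$\|\Delta_{11}'-\Delta_{11}\|\le\varepsilon,\quad\|\Delta_{12}'(\Delta_{22}')^j\Delta_{21}'-\Delta_{12}\Delta_{22}^j\Delta_{21}\|\le\varepsilon,\quad|\mathrm{tr}(\Delta_{22}')^j-\mathrm{tr}\Delta_{22}^j|\le\varepsilon r.\tag{11}$$
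These conditions fix the spectral features of the noise up to $\varepsilon$, and leave the orientation of the remote coordinates free. Define the normalized risk
$$\mathcal R_n(\hat{\mathcal S};\varepsilon,t)=\sup_{\mathbb P\in\mathcal N_\varepsilon}\frac{\mathrm E_{\mathbb P}\min(nL,ts)}{\mathrm{tr}\,\mathcal I_*^{-1}},$$
where $\mathcal I_*$ is evaluated at $\mathbb P_n$. The next proposition is our main result.

**Proposition 3.** *Assume (A1)–(A4), with any $\gamma\in[0,\infty]$.*

*(a) Under the envelope model, for every $\varepsilon>0$ and with the infimum over all estimators,*
$$\lim_{t\to\infty}\liminf_{n\to\infty}\inf_{\hat{\mathcal S}}\mathcal R_n(\hat{\mathcal S};\varepsilon,t)\ge1.$$

*(b) Under the envelope model, for every $t>0$,*
$$\limsup_{J\to\infty}\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathcal R_n(\hat{\mathcal S}_J;\varepsilon,t)\le1 .$$

*(c) Under the folding model with normal classes, (a) holds with $\mathcal I_F$ in place of $\mathcal I_*$. The supremum is then over FLAD models with the same $d_m$ and $\pi_k$ whose class means and covariances are within $\varepsilon$ of those of $\mathbb P_n$, in Euclidean and operator norm.*

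By (c) and Proposition 1, FLAD remains efficient in its own normal model however large $p$ is. The next result compares the estimators under the envelope model.

**Proposition 4.** *Assume (A1)–(A4) and the envelope model.*

*(a) $\mathcal I_*^{-1}\preceq\mathcal I_F^{-1}$ for every $\gamma$, and $\mathcal I_*^{-1}\preceq V_E$ for $\gamma<1$.*

*(b) There is $\gamma_0<1$, depending only on $\kappa$ and the quantities in (A1), such that $V_E\succ\mathcal I_F^{-1}$ for $\gamma_0<\gamma<1$. If $\Sigma_X=I$, this holds for every $0<\gamma<1$.*

*(c) For normal classes and $\gamma>0$, $\ \mathrm{tr}\,\mathcal I_*^{-1}-\mathrm{tr}\,\mathcal I_E^{-1}\asymp\|\Delta_{12}\|_F^2$.*

Thus, for normal classes, the fixed-dimension risk $\mathrm{tr}\,\mathcal I_E^{-1}$ is attainable in the sense of Proposition 3 if and only if $\gamma=0$ or $\|\Delta_{12}\|_F^2=o(s)$.

As a toy example, let $d=1$ and take two equally likely classes with $Z\sim N(0,1/2)$ and $Z\sim N(0,3/2)$. If $\Delta=I$, the variance per coordinate is $3$ for FLAD and $3+9\gamma/(1-\gamma)$ for FELAD. At $\gamma=1/2$, FELAD is four times worse. If $\Delta=4I$, the variance of FLAD is $3/4$, whereas the efficient variance is $12/43$ for every $\gamma$. The envelope gain can therefore survive when $p/n\to\infty$.

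## 5 Discussion

For a large tensor, an envelope can still be informative about the folding subspace, but maximum likelihood need not use that information well. The efficient information replaces $D^{-1}$ by $\Theta_\gamma$, and the normal class scores by the true ones.

Our results concern the subspace, and not the full vector of class means and covariances treated by WZL in fixed dimensions. They require known $d_m$ and a normal immaterial part. Assumption (A3) excludes an envelope that is strictly larger than the central folding subspace. Proposition 1 concerns global maximizers of nonconvex criteria, although Proposition 2 holds with the same proof for any Kronecker pilot estimate with error $O_P(\sqrt{s/n})$. A data-driven choice of $J$ is left open.

## Supplementary Materials

Put $\rho=\sqrt{s/n}$, and note that $q\asymp s\asymp\sum_mp_m$. Constants $c,C$ do not depend on $n$. A term is *negligible* if $\sqrt n$ times it satisfies the conditions on $R_n$ in Definition 1. In particular, $O_P(\rho^2)$ is negligible.

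The data matrices in the true coordinates are $\mathbf Z$ and $\mathbf W=(\mathbf W_1,\mathbf W_2)$, and $\mathcal G=\mathbf W_2\mathbf W_2^T/n$. They are centered, except in Section S4. We use the inequalities of Bernstein, Chevet and Dudley, Gaussian concentration, and Gaussian singular value bounds, as given in Vershynin (2018).

For a matrix $a$, let
$$R(a)=(I+\mathcal K)(I-\mathcal K^2)^{-1/2},\qquad \mathcal K=\mathcal K(a)=\begin{pmatrix}0&-a^T\\a&0\end{pmatrix}.$$
This matrix is orthogonal, and its first block of columns spans the graph of $a$.

### S1 Preliminary lemmas

Call a vector *simple* if it is the vectorization of a tensor whose mode ranks are at most a sufficiently large constant depending on $M$ and $d$. All vectors in $\mathrm{span}(\Gamma,E_1)$ are simple.

**Lemma 1.** *Uniformly over simple unit vectors $u,v$, both $u^T(S_k-\Sigma_k)v$ and $u^T(S_X-\Sigma_X)v$ are $O_P(\rho)$. If $H=0$ and $\gamma<1$, so is $u^T\{(1-p/n)S_X^{-1}-\Sigma_X^{-1}\}v$.*

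*Proof.* A simple unit vector is a combination of boundedly many rank-one unit tensors, with coefficients of size at most one. The norm of a $2M$-linear form is at most twice its maximum over a product of $1/(4M)$-nets. It thus suffices to control $e^{Cs}$ fixed pairs $(u,v)$. Bernstein's inequality and a union bound prove the first claim.

For the second, block inversion in the coordinates $(Z,W)$ gives
$$S_X^{-1}=\mathrm{diag}(0,S_{WW}^{-1})+\begin{pmatrix}I\\-b\end{pmatrix}S_{Z\cdot W}^{-1}(I,\,-b^T),\qquad b=S_{WW}^{-1}S_{WZ}.$$
For a fixed unit vector $w$, the ratio $n\,w^T\Delta^{-1}w/w^TS_{WW}^{-1}w$ is $\chi^2_{n-p+d}$. Given $\mathbf W$, on the event $\|S_{WW}^{-1}\|\le C$, whose probability tends to one, $w^Tb$ is centered and sub-Gaussian with variance proxy $C/n$. Finally, $nS_{Z\cdot W}$ is a quadratic form in the $Z_i$ with an independent projection of rank $n-1-p+d$. Its conditional mean and variance give $S_{Z\cdot W}=(1-p/n)\Omega+O_P(n^{-1/2})$. Polarization and the same union bound finish the proof. ∎

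**Lemma 2.** *Let $\Phi(\mathbf W)$ have $n$ rows, $O(s)$ centered columns and norm $O_P(\sqrt n)$. Suppose that $\Phi(O\mathbf W)=O\Phi(\mathbf W)$ for all orthogonal $O$ fixing the vector $\mathbf 1$. Let $\mathbf N$ have rows $N(Y_i,Z_i)^T$, for a fixed function $N$ with finite fourth moments. Then, on a suitable space, $\Phi^T\mathbf N/\sqrt n$ is within $O_P(\rho)$ of a matrix that, given the $O$-invariant functions of $\mathbf W$, is centered normal with row covariance $\Phi^T\Phi/n$ and column covariance $\mathrm{cov}(N)$.*

*Proof.* After a linear reduction, assume $\mathrm{cov}(N)=I$, and center $\mathbf N$. Write $\mathbf W=O\mathbf W'$, where $\mathbf W'$ is a copy of $\mathbf W$ and $O$ is an independent Haar matrix fixing $\mathbf 1$. Then $O^T\mathbf N(\mathbf N^T\mathbf N)^{-1/2}$ is a uniform frame in $\mathbf 1^\perp$, independent of $\mathbf W'$. Represent it as $\mathbf U(\mathbf U^T\mathbf U)^{-1/2}$, with $\mathbf U$ standard normal on $\mathbf 1^\perp$ and independent of $\mathbf W'$. Both $\mathbf N^T\mathbf N/n$ and $\mathbf U^T\mathbf U/n$ equal $I+O_P(n^{-1/2})$. The required matrix is $\Phi(\mathbf W')^T\mathbf U/\sqrt n$, whose norm is $O_P(\sqrt s)$. ∎

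We apply this with $\Phi=(\xi,\mathbf W_1)$ and $N=(Z,\psi')$, where $\mathrm E\psi'Z^T=I$ and $\mathrm{cov}(\psi')=\Psi'$. The normal approximation to $\langle A,\xi^T\mathbf Z-\mathbf W_1^T\boldsymbol\psi'\rangle/\sqrt n$ then has variance
$$\tfrac1n\{\mathrm{tr}(A^T\mathbf W_1^T\mathbf W_1A\Psi')+\mathrm{tr}(A^T\xi^T\xi A\Omega)-2\,\mathrm{tr}(A^T\xi^T\mathbf W_1A)\}.\tag{12}$$

Set $F=\delta_0$ if $\gamma=0$ and $F=\delta_\infty$ if $\gamma=\infty$. Put $B=\Delta_{22}^{-1}\Delta_{21}$.

**Lemma 3.** *There are matrix-valued measures $T=T_n$ on $[0,\infty]$, with total mass $\Delta_{11}$ and $T\succeq D\,F$, such that for continuous $f$ on $[0,\infty]$,*
$$\tfrac1n\mathrm{tr}f(\mathcal G)\to\int f\,dF,\qquad\Big\|\tfrac1n\mathbf W_1^Tf(\mathcal G)\mathbf W_1-\int f\,dT\Big\|\to0$$
*in probability, with or without centering. For $\gamma<\infty$, the second limit also holds with $\mathbf W_2B$ and $T-DF$ in place of $\mathbf W_1$ and $T$.*

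*There is a relatively open set $\mathcal U$ with $F(\mathcal U)=1$ on which $dT=\Delta(\lambda)dF$. The function $\Delta(\lambda)$ extends (7), is uniformly bounded and equicontinuous on compact subsets of $\mathcal U$, and satisfies $\Theta_\gamma=\int\Delta(\lambda)^{-1}dF$.*

*Proof.* Centering amounts to deleting one row after an orthogonal transformation, so we omit it. If $\gamma=\infty$, the smallest eigenvalue of $\mathcal G$ diverges. We then take $T=\Delta_{11}\delta_\infty$ and $\Delta(\lambda)=\Delta_{11}$.

Let $\gamma<\infty$. Then $\|\mathcal G\|\le C$ except with exponentially small probability, so we may take $f$ smooth with compact support. The first limit was cited in Section 2.3. For $\gamma=0$ it follows from the rank of $\mathcal G$, and $\mathfrak m(z)=-1/z$.

Diagonalize $\Delta_{22}$ and write the columns of $\mathbf W_2$ as $\sqrt{\sigma_j}\,w_j$, with $w_j$ standard normal. By the Sherman–Morrison formula,
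$$\tfrac1nw_j^T(\mathcal G-z)^{-1}w_j=\frac{\omega_j}{1+\sigma_j\omega_j},\qquad\omega_j=\tfrac1nw_j^T(\mathcal G-\sigma_jw_jw_j^T/n-z)^{-1}w_j .$$
Independence and the rank-one trace bound give $\omega_j\to\mathfrak m(z)$ in $L^2$, uniformly in $j$. Hence $\mathrm E\,w_j^Tf(\mathcal G)w_j/n-\int f\,dF_{\sigma_j}\to0$ uniformly, where $F_\sigma$ is the probability measure with Stieltjes transform $\mathfrak m/(1+\sigma\mathfrak m)$. The expectations for two different columns vanish by sign symmetry. Define
$$T=D\,F+B^T\mathrm{diag}(\sigma_jF_{\sigma_j})B .$$

The matrix $\mathbf W_2^Tf(\mathcal G)\mathbf W_2/n$ is a block of the function $t^2f(t^2)$ applied to the symmetric dilation of $\mathbf W_2/\sqrt n$. It is therefore $C/\sqrt n$-Lipschitz in $\mathbf W_2$ for the Frobenius norm. Gaussian concentration and a net of size $9^q=e^{o(n)}$ prove the limit for $\mathbf W_2B$.

The residual $\mathbf e=\mathbf W_1-\mathbf W_2B$ has $N(0,D)$ rows and is independent of $\mathbf W_2$. Conditioning on $\mathbf W_2$ shows that $\mathbf e^Tf(\mathcal G)\mathbf e/n=D\,\mathrm{tr}f(\mathcal G)/n+O_P(\rho)$ and that the cross terms are $O_P(\rho)$. This proves the limit for $\mathbf W_1$.

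Stieltjes inversion gives $dF_\sigma=|1+\sigma\mathfrak m|^{-2}dF$ on $\mathcal B$, which yields (7). Boundedness and equicontinuity follow from $|1+\sigma\mathfrak m|\ge\sigma\,\mathrm{Im}\,\mathfrak m$. For $\gamma\ge1$, take $\mathcal U=\mathcal B$.

For $\gamma<1$, the nonzero eigenvalues of $\mathcal G$ exceed some $c_0>0$ with probability tending to one, and $w_j\perp\ker\mathcal G$. Thus $F_\sigma[0,c_0)=0$. Take $\mathcal U=\mathcal B\cup[0,c_0)$ and $\Delta(\lambda)=D$ on $[0,c_0)$, with $\mathcal B$ empty when $\gamma=0$. ∎

Since $\Delta(\lambda)\succeq D$ and $\int\Delta(\lambda)dF\preceq\Delta_{11}$, convexity of matrix inversion gives
$$\Delta_{11}^{-1}\preceq\Theta_\gamma\preceq D^{-1}.\tag{13}$$
By (5), $\mathcal I_*$ and $\mathcal I_E$ both dominate $\mathcal I_F$. Their eigenvalues are therefore bounded above and below.

### S2 Proof of Proposition 1

Multiply $S_X^{-1}$ by $1-p/n$, which does not change the maximizer of $\hat\ell_E$. Let $\ell_F$ and $\ell_E$ be the population criteria.

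*Consistency.* Let $\mathsf N_k$ and $\mathsf N$ be the normal laws with the class and marginal moments of $x$. Then $\ell_F(\Gamma')$ is the $\pi_k$-average of the Kullback–Leibler divergences between the laws of $\Gamma'^Tx$ under $\mathsf N_k$ and $\mathsf N$. The ratio $d\mathsf N_k/d\mathsf N$ depends only on $Z$. By the chain rule, $\ell_F(\Gamma)-\ell_F(\Gamma')$ is the average divergence between the conditional laws given $\Gamma'^Tx$.

Consider two normal laws whose covariance eigenvalues are bounded above and below. Their divergence and their relative Fisher information are both comparable to the squared distance between the means plus the squared Frobenius distance between the covariances. The constants do not depend on the dimension. Here the gradient of the conditional log ratio is $-(I-P_{\Gamma'})\Gamma(\psi_N-\Omega^{-1}Z)$. Therefore
$$\ell_F(\Gamma)-\ell_F(\Gamma')\ge c\|(I-P_{\Gamma'})\Gamma G^{1/2}\|_F^2\ge c\max_m\mathrm{tr}\{\Gamma_m^T(I-P_{\Gamma_m'})\Gamma_mG_m\}.$$
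By (A3), the right side is at least $c'\max_m\|P_{\Gamma'_m}-P_{\Gamma_m}\|_F^2$.

Also $\ell_E\le\ell_F$, because $\Gamma'^T\Sigma_X^{-1}\Gamma'\succeq(\Gamma'^T\Sigma_X\Gamma')^{-1}$. Equality holds at $\Gamma$ when $H=0$. Lemma 1 gives uniform convergence of the criteria, so both estimators are consistent.

*Expansion.* Evaluate the criteria at $\Gamma(A)$, adding $\log|\Gamma(A)^T\Gamma(A)|$ to the envelope criterion to account for normalization. Put $\bar A=(A^T,A_2^T)^T$ and $A^\circ=\bar A(I+H^T\bar A)^{-1}$. Then
$$\ell_F=\tfrac12\log|\Omega+A^{\circ T}\Delta A^\circ|-\tfrac12\sum_k\pi_k\log|\Omega_k+A^{\circ T}\Delta A^\circ|.$$
When $H=0$,
$$\ell_E=-\tfrac12\log|\Omega^{-1}+\bar A^T\Delta^{-1}\bar A|-\tfrac12\sum_k\pi_k\log|\Omega_k+\bar A^T\Delta\bar A|+\log|I+\bar A^T\bar A|.$$
At zero, the gradients vanish and the Hessians are $-\mathcal I_F$ and $-\mathcal I_E$. The third derivatives are bounded near zero.

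The columns of $\Gamma(A)$ and of its first two unit directional derivatives are simple and bounded. By Lemma 1, the sample gradients and Hessians are uniformly within $O_P(\rho)$ of the population ones. The first-order condition now gives, for either estimator,
$$\hat A=\mathcal I^{-1}\nabla\hat\ell(0)+O_P(\rho^2).$$

*Gradients.* Direct differentiation gives
$$\nabla\hat\ell_F(0)=\Pi_{\mathcal A}\mathbf W_1^T(\mathbf Z\Omega^{-1}-\boldsymbol\psi_N)/n+O_P(\rho^2),$$
$$\nabla\hat\ell_E(0)=\Pi_{\mathcal A}(\xi^T\mathbf Z-\mathbf W_1^T\boldsymbol\psi_N)/n+O_P(\rho^2),$$
where $\xi$ consists of the first $q$ columns of $\mathbf WS_{WW}^{-1}$. The terms in $H$ cancel in the first formula. The remainders come from replacing sample moments of $Z$, which have error $O_P(n^{-1/2})$, in factors that multiply $O_P(\rho)$ terms.

Lemma 2 now proves (a). For (b), we have $\xi^T\mathbf W_1/n=I$. By the proof of Lemma 1,
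$$\xi^T\xi/n=(S_{WW}^{-1})_{11}=D^{-1}/(1-\gamma)+o_P(1).$$
The operator defined by (12) is thus $\mathcal I_E+\gamma(1-\gamma)^{-1}\mathcal D+o_P(1)$, which proves (b). ∎

### S3 Proof of Proposition 2

Constants in Steps 1–3 may depend on $J$. Symbols without tildes denote the quantities in Step 2 of the algorithm, computed from $\mathbf W$.

*Step 1: the effect of the pilot.* Let $A_0=O_P(\rho)$ be the coordinate of the pilot, and choose its bases as $(\Gamma_m,\Gamma_{0m})R(a_m)$. Partition $\mathbf R(A)=\bigotimes_mR(a_m)$ into core, adjacent and remote blocks, indexed by $0,1,2$. This matrix preserves mode ranks and is Lipschitz in $A$. Up to $O(\|A\|^2)$, its blocks $00,10,01,20,02$ are $I,A,-A^T,0,0$.

Put $(\mathbf Z^A,\mathbf W_1^A,\mathbf W_2^A)=(0,\mathbf W)\mathbf R(A)$ and
$$\mathcal G^A=\mathbf W_2^A(\mathbf W_2^A)^T/n=\{\mathbf W\mathbf W^T-\mathbf Z^A(\mathbf Z^A)^T-\mathbf W_1^A(\mathbf W_1^A)^T\}/n .$$
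These are functions of $\mathbf W$ and $A$ only. By Lemma 1, with probability tending to one, the data matrices have norm at most $C\sqrt n$ on simple vectors. Hence $\mathbf W_1^A/\sqrt n$ and $\mathcal G^A$ are Lipschitz in $A$ for the operator norm, even if $\gamma=\infty$. For the same reason,
$$\tilde{\mathbf Z}=\mathbf Z+\mathbf W_1A_0+O_P(\sqrt n\rho^2),\quad\tilde{\mathbf W}_1=\mathbf W_1^{A_0}-\mathbf ZA_0^T+O_P(\sqrt n\rho^2),\quad\tilde{\mathcal G}=\mathcal G^{A_0}+O_P(\rho^2).\tag{14}$$
For the last relation, use $\tilde{\mathbf W}_2=\mathbf W_2^{A_0}+\mathbf Z\mathbf R_{02}$. The rows of $\mathbf R_{02}$, padded with zeros, are simple and have norm $O_P(\rho^2)$.

Each $f_b$ is operator Lipschitz, since $f_b'$ has an integrable Fourier transform. Let $\Phi(A)$ be $f_b(\mathcal G^A)\mathbf W_1^A$ or $\mathbf W_1^A$. Let $\mathbf h$ have i.i.d. sub-Gaussian entries and be independent of $\mathbf W$. Given $\mathbf W$, consider the centered process
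$$v^T\{\Phi(A)-\Phi(0)\}^T\mathbf h/n,\qquad\|v\|\le1,\quad\|A\|_F\le t\rho .$$
Its increments are sub-Gaussian with scale $Cn^{-1/2}(\|A-A'\|_F+t\rho\|v-v'\|)$. Dudley's inequality in dimension $s+q$ bounds its expected supremum by $Ct\rho^2$. Thus
$$\{\Phi(A_0)-\Phi(0)\}^T\mathbf h/n=O_P(\rho^2).\tag{15}$$

*Step 2: the spectral term.* Conditional means and variances give $\mathbf Z^Tf_b(\mathcal G)\mathbf Z/n=\tau_b\Omega+O_P(n^{-1/2})$. By (14) and (15),
$$\tilde{\mathbf W}_1^Tf_b(\tilde{\mathcal G})\tilde{\mathbf Z}/n=\mathbf W_1^Tf_b(\mathcal G)\mathbf Z/n+T_bA_0-\tau_bA_0\Omega+O_P(\rho^2).$$
This expression is $O_P(\rho)$, and $\tilde Q_b=Q_b+O_P(\rho)$. Hence
$$\tilde\xi^T\tilde{\mathbf Z}/n=\xi^T\mathbf Z/n+\Lambda A_0-\Theta A_0\Omega+O_P(\rho^2).\tag{16}$$

*Step 3: the score term.* Let $h(y,z)=1\{y=k\}\phi_j(z)$. Its first two derivatives in $z$ are bounded. Let $\mathbf h$ and $\tilde{\mathbf h}$ list its values at $(Y_i,Z_i)$ and $(Y_i,\tilde Z_i)$. By (14) and (15),
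$$(\tilde{\mathbf W}_1-\mathbf W_1)^T\tilde{\mathbf h}/n=-A_0\mathrm E(Zh)+O_P(\rho^2).$$
Conditioning on the $(Y_i,Z_i)$ gives, for each partial derivative $\partial_l$,
$$\mathbf W_1^T\mathrm{diag}(\partial_l\mathbf h)\mathbf W_1/n=\Delta_{11}\mathrm E\,\partial_lh+O_P(\rho),\qquad \mathbf W_1^T\partial_l\mathbf h/n=O_P(\rho).$$
The second bound controls the shift caused by centering $Z$. Taylor's formula therefore yields
$$\mathbf W_1^T(\tilde{\mathbf h}-\mathbf h)/n=\Delta_{11}A_0\mathrm E\nabla h+O_P(\rho^2+\|\mathbf t\|/\sqrt n).$$
Here $t_i=\min(v_i,v_i^2)$, and $v_i$ is the norm of row $i$ of $\mathbf W_1A_0$.

We check that this remainder is negligible. Rows with $v_i\le\sqrt\rho$ contribute $O_P(\rho s)$ to $\|\mathbf t\|^2$. There are $O_P(n\rho)$ other rows. By a union bound, all $j$-row submatrices of $\mathbf W_1$ have squared norm $O_P\{s+j\log(en/j)\}$, which is $o_P(n)$ for $j=O(n\rho)$. These rows contribute $o_P(s)$, so $\|\mathbf t\|=o_P(\sqrt s)$. Chevet's inequality gives $\sup_{\|u\|=1}\|\mathbf W_1u\|_4=O_P(n^{1/4}+\sqrt s)$. Hence also $\|\mathbf t\|=O_P(s/\sqrt n+s^2/n)$, which is $o_P(1)$ if $s^2=o(n)$.

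Let $\psi_J$ be the classwise $L^2$ projection of $\psi$ onto the span of $\phi$, and put $\Psi_J=\mathrm{cov}(\psi_J)$. Integration by parts gives $\mathrm E(\psi\phi^T\mid Y)=\mathrm E(\nabla\phi^T\mid Y)$. Since $\phi$ and $\nabla\phi$ are Lipschitz, the coefficients of $\tilde\psi$ are within $O_P(\rho)$ of those of $\psi_J$. Moreover, $\mathrm E\,Z\psi_J^T=I$ and $\mathrm E\nabla\psi_J^T=\Psi_J$. Summing over $h$ gives, up to a negligible term,
$$\tilde{\mathbf W}_1^T\tilde{\boldsymbol\psi}/n=\mathbf W_1^T\boldsymbol\psi_J/n+\Delta_{11}A_0\Psi_J-A_0.\tag{17}$$

Define
$$\mathcal JA=\Pi_{\mathcal A}\{\Delta_{11}A\Psi_J+\Theta A\Omega-(I+\Lambda)A\},\qquad U=\Pi_{\mathcal A}(\xi^T\mathbf Z-\mathbf W_1^T\boldsymbol\psi_J)/n.$$
By (16) and (17), the right side of (9) is $U-\mathcal JA_0$ plus a negligible term. The operator on its left side is $\mathcal J+O_P(\rho)$. Step 4 shows that $\mathcal J^{-1}$ is bounded with probability tending to one when $J$ is large. Local coordinates add up to a quadratic error, so the coordinate of $\hat{\mathcal S}_J$ is $\mathcal J^{-1}U$ plus a negligible term. Lemmas 2 and 3 then give $\mathrm{AN}(V_{n,J})$ for a deterministic $V_{n,J}$.

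*Step 4: the limit in $J$.* Replace $\tau_b$ and $T_b$ by their deterministic equivalents $\int f_bdF$ and $\int f_bdT$, and put $Q(\lambda)=\sum_bf_b(\lambda)Q_b$. The equivalents of $\Theta$, $\xi^T\xi/n$ and $\xi^T\mathbf W_1/n$ are then $\int Q\,dF$, $\int Q\,dT\,Q$ and $\Lambda$. Because $T_b\succeq\tau_bI/\kappa$,
$$\|Q_b\|\le\kappa,\qquad\|I-\Lambda\|\le\kappa(J^2+1)J^{-3}.$$

We claim that both integrals approach $\Theta_\gamma$, uniformly in $n$. This is immediate if $\gamma=\infty$. Otherwise, choose a compact subset of $\mathcal U$ with $F$-mass at least $1-\eta$, and call $b$ good if the support of $f_b$ meets it. The other $\tau_b$ sum to at most $\eta$. Their part $Q'$ of $Q$ satisfies $\|\int Q'dF\|\le\kappa\eta$ and, by convexity,
$$\int Q'\,dT\,Q'\preceq\sum_{b\text{ not good}}Q_bT_bQ_b\preceq\kappa\eta I .$$
For good $b$, equicontinuity gives
$$\|Q_b-\Delta(\lambda)^{-1}\|\le o_J(1)+C\min(1,J^{-3}/\tau_b)$$
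on the support of $f_b$. The $\tau_b$-weighted sum of these bounds tends to zero. Cross terms between the two parts are $O(\sqrt\eta)$ by the Cauchy–Schwarz inequality. Letting $J\to\infty$ and then $\eta\to0$ proves the claim.

Hermite functions span a uniformly dense subspace of $C_0(\mathbb R^d)$, and hence a dense subspace of each $L^2(g_k)$. Thus $\Psi_J\to\Psi_*$. The equivalents of $\mathcal J$ and of the variance (12) both approach $\mathcal I_*$, so $V_{n,J}$ approaches $\mathcal I_*^{-1}$. All bounds in this step depend only on the stated quantities. ∎

### S4 Proof of Proposition 3

**Lemma 4.** *For sequences in $\mathcal N_\varepsilon$ that satisfy (A4), $\limsup_n\|\Theta_\gamma'-\Theta_\gamma\|$ is bounded by a quantity that tends to zero with $\varepsilon$.*

*Proof.* By (11) and polynomial approximation, $\Delta_{12}'f(\Delta_{22}')\Delta_{21}'-\Delta_{12}f(\Delta_{22})\Delta_{21}$ is uniformly small for each continuous $f$ as $\varepsilon\to0$. Together with the first condition in (11), this settles $\gamma\in\{0,\infty\}$.

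Otherwise, take $\varepsilon_j\to0$ and corresponding limits $\nu_j$. Their moments converge, so $\nu_j\to\nu$ weakly. Fix $\lambda\in\mathcal B$. By Hurwitz's theorem, (6) with $\nu_j$ and $z=\lambda$ has a root in $\mathbb C^+$ that tends to $\mathfrak m(\lambda)$. This root is $\mathfrak m_j(\lambda)$, by the open mapping theorem and the uniqueness of solutions for $z\in\mathbb C^+$.

The densities of $F_j$ thus converge on $\mathcal B$. The atoms at zero agree, so $F_j\to F$ in total variation. Also, $\limsup_n\|\Delta'(\lambda)-\Delta(\lambda)\|\to0$ for each $\lambda\in\mathcal B$. The inverses have norm at most $2\kappa$, and dominated convergence applies. ∎

The next lemma bounds the information that remains when the remote orientation is random.

**Lemma 5.** *Let $\gamma>0$, and suppose that every eigenvalue of $\Delta_{22}$ has multiplicity at least $cr$. Let $O$ be a Haar $r\times r$ orthogonal matrix. Given $O$, let $\mathbf W$ have independent $N(0,\Delta^O)$ rows, where $\Delta^O=\mathrm{diag}(I,O)\,\Delta\,\mathrm{diag}(I,O^T)$. Let $\xi$ be the first $q$ columns of $\mathrm E\{\mathbf W(\Delta^O)^{-1}\mid\mathbf W\}$, and put $\bar\Theta=\mathrm E\,\xi^T\xi/n$. Then the positive part of $\bar\Theta-\Theta_\gamma$ has trace $o(q)$.*

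*Proof.* Write $\Sigma=O\Delta_{22}O^T$, $B=O\Delta_{22}^{-1}\Delta_{21}$ and $\mathbf e=\mathbf W_1-\mathbf W_2B$. The matrix $\mathbf e$ is independent of $(O,\mathbf W_2)$. With $\beta=\mathrm E(B\mid\mathbf W)D^{-1}$,
$$\xi=\mathrm E(\mathbf e\mid\mathbf W)D^{-1}=\mathbf W_1D^{-1}-\mathbf W_2\beta .$$
The law of $(\mathbf W_1,\mathcal G,\mathbf W_2B)$ does not depend on $O$, so Lemma 3 applies.

First let $\gamma<\infty$. Choose a finite union of compact intervals in $\mathcal B$ that omits $F$-mass at most $\eta$ from $\mathcal B$. Divide it into intervals $I_b$ with lengths in $[\delta,2\delta]$. Constants in Steps 1–4 may depend on this union, but not on $\delta$. Terms $o(\cdot)$ refer to $n\to\infty$ with $\delta$ fixed.

Let $\Pi_b$ and $P_b$ be the spectral projections for $I_b$ of $\mathcal G$ and of $S=\mathbf W_2^T\mathbf W_2/n$. Put
$$L_b=\mathrm{tr}\,\Pi_b,\qquad y_b=\Pi_b\mathbf W_1,\qquad u=\mathbf W_2^T\mathbf W_1/n,\qquad u_b=P_bu .$$
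Sandwich the indicator of $I_b$ between continuous functions in Lemma 3. This gives a $\mathbf W$-measurable event $\mathcal E$, with probability tending to one, on which
$$L_b/n=F(I_b)+o(1)\le C\delta,\qquad y_b^Ty_b/n=T(I_b)+o(1),\qquad u_b^Tu_b=y_b^T\mathcal Gy_b/n\succeq c\delta I.\tag{18}$$
Similarly, $\|P_bB\|^2\le C\|\Pi_b\mathbf W_2B\|^2/n\le C\delta$ with probability tending to one. We will show that $\Pi_b\xi$ lies nearly in the column space of $y_b$, and then compute its component there.

*Step 1: an invariance identity.* The marginal density of $\mathbf W$ is invariant under rotations of the remote coordinates. Its log gradient is $-\mathbf W\,\mathrm E\{(\Delta^O)^{-1}\mid\mathbf W\}$. The remote block of $\mathbf W^T\mathbf W\,\mathrm E\{(\Delta^O)^{-1}\mid\mathbf W\}$ is therefore symmetric. By block inversion, this says that
$$u\beta^T-\beta u^T=\mathrm E\{[S,\Sigma^{-1}+BD^{-1}B^T]\mid\mathbf W\}.\tag{19}$$

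*Step 2: the commutator is small within blocks.* Condition on $\Sigma$. Write $S=V\mathrm{diag}(\lambda_j)V^T$, randomizing the signs and the basis of the null space, and put $(h_{jl})=V^T\Sigma^{-1}V$. Given the eigenvalues, $V$ has Haar density proportional to $e^{-\mathcal H}$, where $\mathcal H=\frac n2\sum_j\lambda_jh_{jj}$. Along a rotation of columns $j$ and $l$,
$$\mathcal H'=n(\lambda_j-\lambda_l)h_{jl},\qquad \mathcal H''=n(\lambda_j-\lambda_l)(h_{ll}-h_{jj}).$$
Integration by parts gives $\mathrm E(\mathcal H')^2=\mathrm E\mathcal H''$. With $\bar h_j=\mathrm E(h_{jj}\mid\lambda)$, this reads
$$(\lambda_j-\lambda_l)^2\,\mathrm E(h_{jl}^2\mid\lambda)=(\lambda_j-\lambda_l)(\bar h_l-\bar h_j)/n .$$
The left side is nonnegative, so $\bar h_j$ is nonincreasing in $\lambda_j$. Its oscillations over the disjoint intervals $I_b$ thus sum to at most $\|\Sigma^{-1}\|$. Summing over pairs in the same interval gives
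$$\sum_b\mathrm E\|P_b[S,\Sigma^{-1}]P_b\|_F^2\le C\delta\,\mathrm E\max_bL_b^2/n\le C\delta^3n+o(n).$$

Given $(\Sigma,\mathbf W_2)$, the law of $B$ is invariant under orthogonal maps within each eigenspace of $\Sigma$. These eigenspaces have dimension at least $cr$, so $\mathrm E(BB^T\mid\Sigma,\mathbf W_2)\preceq C(q/n)I$. Since $u=SB+\mathbf W_2^T\mathbf e/n$, it follows that
$$\mathrm E(u_bu_b^T\mid\Sigma,\mathbf W_2)\preceq C(q/n)P_b .$$
For the other commutator, $\|P_b[S,BD^{-1}B^T]P_b\|\le C\delta\|P_bB\|^2$. Also, $\|B\|\le C$ and $\sum_b\mathrm E(\|u_b\|_F^2\mid O,\mathbf W_2)\le Cq$. Combining these bounds,
$$\sum_b\mathrm E\|P_b[S,\Sigma^{-1}+BD^{-1}B^T]u_b\|_F^2\le C\delta^3q+o(q).\tag{20}$$

*Step 3: the component orthogonal to $y_b$.* On $\mathcal E$, write $P_b\beta=u_bt_b+v_b$ with $u_b^Tv_b=0$. Multiply (19) by $P_b$ on the left and by $u_b$ on the right. Then project onto the orthogonal complement of the columns of $u_b$. The left side becomes $-v_bu_b^Tu_b$. By (18), (20) and Jensen's inequality,
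$$\sum_b\mathrm E\|v_b\|_F^21_{\mathcal E}\le C\delta q+o(q).$$
Now $\Pi_b\xi=y_bD^{-1}-\mathcal Gy_bt_b-\mathbf W_2v_b$. On the range of $\Pi_b$, the matrix $\mathcal G$ is within $2\delta$ of a scalar. Moreover,
$$\|y_bt_b\|_F^2\le Cn\|u_bt_b\|_F^2\le Cn\|P_b\beta\|_F^2,\qquad\|\mathbf W_2v_b\|_F^2\le Cn\|v_b\|_F^2,\qquad\|\beta\|_F^2\le Cq .$$
Hence the components of the $\Pi_b\xi$ orthogonal to the columns of $y_b$ have total expected squared norm at most $C\delta nq+o(nq)$ on $\mathcal E$.

*Step 4: the component along $y_b$.* We have
$$y_b^T\xi-L_bI=\mathrm E(\mathbf W_1^T\Pi_b\mathbf e-L_bD\mid\mathbf W)D^{-1}.$$
Given $(O,\mathbf W_2)$, each entry inside the conditional expectation has mean zero and variance at most $Cn$. Thus $\mathrm E\|(y_b^T\xi-L_bI)/n\|_F^2\le Cq^2/n=o(q)$. By (18), on $\mathcal E$,
$$\xi^Ty_b(y_b^Ty_b)^{-1}y_b^T\xi/n=F(I_b)^2\,T(I_b)^{-1}$$
up to an error with expected nuclear norm $o(q)$. As $\delta\to0$, the sum of the right sides approaches $\int_{\cup I_b}\Delta(\lambda)^{-1}dF$, uniformly in $n$.

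*Step 5: the remaining terms.* The complement of $\mathcal E$ contributes $o(q)$ to $\mathrm{tr}\,\bar\Theta$, since $\mathrm E\|\xi\|_F^4\le C(nq)^2$. For $\Pi=I-\sum_b\Pi_b$, Jensen's inequality gives
$$\mathrm E\,\xi^T\Pi\xi/n\preceq(\mathrm E\,\mathrm{tr}\,\Pi/n)D^{-1}\preceq\{(1-\gamma)_++\eta+o(1)\}D^{-1}.$$
Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. This proves the lemma for $\gamma<\infty$.

*Step 6: $\gamma=\infty$.* By exchangeability, $\bar\Theta$ is the second moment matrix of $\mathrm E(D^{-1}e_1\mid\mathbf W)$, where $e_1^T$ is the first row of $\mathbf e$. It can only increase when further observations are added. Increase the sample size to $\lfloor r/\gamma'\rfloor$ for a fixed $\gamma'>1$. Along any subsequence on which the spectrum of $\Delta_{22}$ converges, the case just proved gives the conclusion with $\Theta_{\gamma'}$.

On $\mathcal B$, the imaginary part of (6) gives $\gamma'\int|t\mathfrak m|^2|1+t\mathfrak m|^{-2}d\nu=1$. Hence $\sup_{\mathcal B}|\mathfrak m|\le C/\sqrt{\gamma'}$ for large $\gamma'$. It follows that $\Theta_{\gamma'}\to\Delta_{11}^{-1}$ uniformly as $\gamma'\to\infty$. ∎

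**Proof of (a).** It suffices to argue along subsequences. Fix a small $\varepsilon'<\varepsilon/2$.

*The nuisance prior.* If $\gamma>0$, we first modify $\Delta$ so that Lemma 5 applies. Round the eigenvalues of $\Delta_{22}$ up to a grid of mesh $\eta$. The smallest invariant subspace of the rounded matrix that contains the range of $\Delta_{21}$ has dimension $O(q/\eta)=o(r)$. Its orthogonal complement is uncorrelated with all other coordinates. On that complement, reassign at most $\eta r$ eigenvalues so that each value in use has multiplicity at least $c_\eta r$. For small $\eta$, the resulting model lies in $\mathcal N_{\varepsilon'}$.

Pass to a subsequence on which its spectrum converges, and draw $\mathbf W$ as in Lemma 5. If $\gamma=0$, leave $\Delta$ unchanged and take $O=I$, so that $\bar\Theta=D^{-1}$. Until the last step, all information operators refer to this modified model.

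*The submodel.* For $A\in\mathcal A$, put
$$x_i=\mu+(\Gamma,\Gamma_0)R(\bar A)(Z_i^T,W_i^T)^T .$$
Given $O$, this is an envelope model with subspace $\mathrm{span}\,\Gamma(A)$. In the mode bases $(\Gamma_m,\Gamma_{0m})R(a_m)$, its core is $Z$ and its noise covariance is within $O(\|A\|)$ of $\Delta^O$.

Give the orthonormal coordinates of $A$ independent priors with density proportional to $\cos^2\{\pi\sqrt n\,a/(2\theta)\}$ on $|a|\le\theta/\sqrt n$. The prior information is $\pi^2n\theta^{-2}I$, and $\|A\|_F\le\theta\rho$. For large $n$, all these models lie in $\mathcal N_\varepsilon$.

*The information.* After $O$ is integrated out, the score in direction $A'$ is the conditional expectation, given the data, of
$$\sum_i\big(\psi(Y_i,Z_i)^T,\;W_i^T(\Delta^O)^{-1}\big)\,\mathcal K'\,(Z_i^T,W_i^T)^T,\qquad\mathcal K'=R(\bar A)^T\partial_{A'}R(\bar A).$$
For any skew-symmetric $\mathcal K'$, this sum has mean zero and variance at most $Cn\|\mathcal K'\|_F^2$, by (A1) and (A2). The power series of $R$ shows that $\mathcal K'$ is within $C\|A\|_F\|A'\|_F$, in Frobenius norm, of $\mathcal K\{(A'^T,0)^T\}$. The leading part of the score is therefore
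$$\sum_i\{\xi_i^TA'Z_i-W_{1i}^TA'\psi(Y_i,Z_i)\}.$$
Since $\mathrm E\,\xi^T\mathbf W_1=nI$, the Fisher information is $n\{\mathcal I(\bar\Theta,\Psi_*)+o(1)\}$ in operator norm, uniformly on the support of the prior.

*The risk bound.* Given an estimated projection $\hat P$, let $\hat A$ be the point of $\{A\in\mathcal A:\|A\|_F\le\theta\rho\}$ nearest to $E_1^T\hat P\Gamma$. We have $E_1^TP_{\Gamma(A)}\Gamma=A+O(\rho^3)$, and this block occurs twice in the symmetric matrix $P_{\Gamma(A)}$. Thus
$$n\|\hat A-A\|_F^2\le\min(nL,4\theta^2s)+o(s).$$

The van Trees inequality (Gill & Levit 1995) bounds the Bayes mean squared error matrix below by the inverse of the sum of the mean Fisher information and the prior information. It applies because the likelihood is continuously differentiable, the score is centered with finite variance, and the prior vanishes on the boundary of its support. Hence
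$$\sup_{\mathcal N_\varepsilon}\mathrm E\min(nL,4\theta^2s)\ge\mathrm{tr}\big[\{\mathcal I(\bar\Theta,\Psi_*)+(\pi^2\theta^{-2}+o(1))I\}^{-1}\big]-o(s).$$
By Lemma 5, $\mathcal I(\bar\Theta,\Psi_*)\preceq\mathcal I_*+\mathcal M$ with $\mathcal M\succeq0$ and $\mathrm{tr}\,\mathcal M=o(s)$. For positive operators,
$$\mathrm{tr}(\mathcal I+\mathcal M)^{-1}\ge\mathrm{tr}\,\mathcal I^{-1}-\|\mathcal I^{-1}\|^2\,\mathrm{tr}\,\mathcal M .$$
The risk is thus at least $\mathrm{tr}\,\mathcal I_*^{-1}-Cs/\theta^2-o(s)$, and $\mathrm{tr}\,\mathcal I_*^{-1}\asymp s$. Let $\theta\to\infty$. Then let $\varepsilon'\to0$ and use Lemma 4 to return to the original model. ∎

**Proof of (b).** For fixed $J$, a diagonal argument reduces the two inner limits to sequences in $\mathcal N_{\varepsilon_n}$ with $\varepsilon_n\to0$. Such sequences satisfy (A1)–(A4) with $2\kappa$ and the same $\gamma$ and $\nu$. By Lemma 4, their efficient information is $\mathcal I_*+o(1)$. Proposition 2 and (10) bound the normalized risk by $1+C\epsilon_J+o(1)$. ∎

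**Proof of (c).** Write $x-\mu=\Xi w$, where $w$ stacks $\Omega^{-1/2}Z$ and $\Delta^{-1/2}W$. The span of $\Xi^T\Gamma(A)$ is the graph of $\check A=\Delta^{1/2}A^\circ\Omega^{-1/2}$, with $A^\circ$ as in Section S2. Hence $x=\mu+\Xi R(\check A)w$ is a FLAD model with subspace $\mathrm{span}\,\Gamma(A)$. Its class moments are within $O(\|A\|)$ of the original ones.

Apply the score calculation of (a) to $w$, with no mixing over $O$. The information per observation in direction $A'$ is
$$\mathrm{tr}\{\Omega^{-1/2}A'^T\Delta_{11}A'\Omega^{-1/2}(\Omega^{1/2}\Psi_N\Omega^{1/2}-I)\}=\langle A',\mathcal I_FA'\rangle,$$
up to $o(\|A'\|_F^2)$. The same van Trees argument completes the proof. ∎

### S5 Proof of Proposition 4

(a) The first inequality follows from (5) and (13). For the second, take $A,A'\in\mathcal A$ and put
$$N(\lambda)=\Delta(\lambda)^{-1}A+1\{\lambda=0\}(1-\gamma)^{-1}D^{-1}A'.$$
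Then $\int\Delta(\lambda)N\,dF=A+A'$. The matrix Cauchy–Schwarz inequality gives
$$\int N^T\Delta(\lambda)N\,dF\succeq(A+A')^T\Delta_{11}^{-1}(A+A').$$
Let $\mathcal V=\mathcal I_E+\gamma(1-\gamma)^{-1}\mathcal D$. Expanding the integral and using (5),
$$\langle A,\mathcal I(\Theta_\gamma,\Psi_N)A\rangle+2\langle A,\mathcal I_EA'\rangle+\langle A',\mathcal VA'\rangle\ge\langle A+A',\mathcal I(\Delta_{11}^{-1},\Psi_N)(A+A')\rangle\ge0 .$$
Minimizing over $A'$ gives $\mathcal I_*\succeq\mathcal I(\Theta_\gamma,\Psi_N)\succeq\mathcal I_E\mathcal V^{-1}\mathcal I_E=V_E^{-1}$.

(b) We have $V_E\succeq c\gamma(1-\gamma)^{-1}I$ and $\mathcal I_F^{-1}\preceq CI$, with constants free of $\gamma$. If $\Sigma_X=I$, then $\mathcal I_E=\mathcal I_F$ and $\mathcal D=I$.

(c) The difference is comparable to $\mathrm{tr}(\mathcal I_E-\mathcal I_*)$. For an orthonormal basis $(A_j)$ of $\mathcal A$, the matrix $\sum_jA_jA_j^T$ equals $(d_m^2/d)I$ on the adjacent coordinates of mode $m$. Thus
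$$\mathrm{tr}(\mathcal I_E-\mathcal I_*)\asymp\mathrm{tr}(D^{-1}-\Theta_\gamma).$$
By (13), this is at most $\mathrm{tr}(D^{-1}-\Delta_{11}^{-1})\asymp\|\Delta_{12}\|_F^2$, with equality when $\gamma=\infty$. For $0<\gamma<\infty$, restrict the integral in (8) to a compact subset of $\mathcal B$ with positive mass. There $\Delta(\lambda)$ is bounded and $\Delta(\lambda)-D\succeq c\Delta_{12}\Delta_{21}$. This gives the matching lower bound. ∎
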